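\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtrue}{d_{C,\mathrm{true}}}

\title{A One-Swap Proof of the Manipulation Bound for Oblivious Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fairness audit is harder to deceive when its queries are hidden in a larger candidate set. Godinot, Azogagh, Ferry and Gambs give a number of prediction flips that suffices for a provider to pass such an audit with probability $1-\delta$. Their proof treats the two protected groups separately and relies on Hoeffding's inequality for sampling without replacement. In this paper, we obtain the same bound, with the same constants, by swapping one point into the audit set. The swap gives a recursion for the failure probability, of the kind introduced by Arratia and Baxendale, which covers both groups and both tails together. The proof uses no moment generating function, no independence and no comparison with sampling with replacement. Its only analytic ingredient is $1-u\le e^{-u}$. It also constructs the flips and accounts for rounding, which the original argument omits. Like that argument, it needs the audit tolerance to be at least the sampling margin, and we show that the statement is false without this condition.
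\end{abstract}

\section{Introduction}\label{sec:intro}

A model provider that recognizes the queries of an audit can appear fair by changing a few answers. The RESPIR protocol of \citet{godinot2026} responds by making the provider commit to predictions on a large candidate set $C$. The auditor then reads a random subset $S$ of these predictions through Private Information Retrieval, so the provider has to choose its manipulation without knowing $S$.

The main theorem of that paper quantifies the cost of deceiving this audit. Suppose that the demographic parity gap $\dtrue$ of the model exceeds the tolerance $\eps$ in absolute value. Let $N_{\min}$ and $n_{\min}$ be the sizes of the smaller protected group in $C$ and in $S$. The theorem states that
\begin{equation}\label{eq:M}
M:=\bigl\lceil(|\dtrue|-\eps+\gamma)\,N_{\min}\bigr\rceil,
\qquad\text{where}\quad
\gamma:=\sqrt{\frac{2\ln(4/\delta)}{n_{\min}}},
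\end{equation}
flips suffice to pass with probability $1-\delta$. The probabilistic work in its proof is done by two cited results of \citet{hoeffding1963}: the tail bound for independent variables, and its transfer to sampling without replacement.

In this work, we show that neither result is needed. Our contributions are the following:
\begin{itemize}
\item We prove the manipulation bound from first principles (Theorem~\ref{thm:main}). The key observation is that one minus the audited gap is a sum of nonnegative weights, each at most $1/n_{\min}$. Forcing one point into the sample therefore lowers the gap by at most $1/n_{\min}$, and this fact gives all the concentration required (Theorem~\ref{thm:tail}).
\item We make the statement precise. We exhibit a successful set of exactly $M$ flips, and we show that the condition $\gamma\le\eps$, which is implicit in the original proof, cannot be dropped.
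\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:related} reviews earlier work and the origin of our tools, and Section~\ref{sec:game} fixes the notation. Section~\ref{sec:analysis} contains the whole proof. Section~\ref{sec:conclusion} discusses its scope and compares it with the original. The Appendix treats the case $\gamma>\eps$.

\section{Background \& Related Work}\label{sec:related}

\subsection{Audits and Manipulations}

\emph{Deceptive providers.}
Fairness can be faked through biased sampling \citep{fukuchi2020} or through altered answers to the auditor's queries \citep{bourree2025}. \citet{verma2026} bound from below the unfairness that a provider can add after an audit while staying consistent with the audited answers.

\emph{Hidden audit sets.}
In the setting of \citet{godinot2026}, the provider moves first and the audit set is random. The protocol and the bound~\eqref{eq:M} are theirs, and their proof is the only earlier proof of this bound that we know.

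\subsection{Related Work on Concentration for Random Samples}

Two families of arguments are relevant here.

\emph{(1) Exponential moments.}
\citet{hoeffding1963} compares sampling without replacement with independent sampling, estimates the moment generating function of a single draw, and optimizes Markov's inequality. For binary populations, \citet{chvatal1979} replaces the comparison by a short computation with binomial coefficients; see also \citet{mulzer2018}. \citet{serfling1974} uses a martingale instead. Any of these can supply the per-group estimate in the original proof, and each goes through an exponential moment.

\emph{(2) Size bias.}
Forcing one weighted unit into a sample goes back to \citet{midzuno1951}. It is an instance of the standard way to size bias a sum \citep{goldstein1996,arratia2019}. \citet{ghosh2011} derived concentration from bounded size-bias couplings, and \citet{bartroff2018} applied such couplings to occupancy models. Closest to our argument, \citet[Lemma~2.1 and Theorem~1.1]{arratia2015} showed that a bounded coupling gives a one-step inequality between tail probabilities, which can then be iterated. Inequality~\eqref{eq:oneside} below is their lower-tail inequality in our setting, and the idea of iterating it is also theirs. What we add is its application to $1-d_S$ and $1+d_S$, where $d_S$ is the audited gap, and the observation that it then reaches the constants in~\eqref{eq:M}, rounding included.

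\section{The Oblivious Auditing Game}\label{sec:game}

The finite candidate set $C$ is partitioned into protected groups $C_0$ and $C_1$, of sizes $N_0$ and $N_1$. For predictions $h:C\to\{0,1\}$ and a set $T\subseteq C$ meeting both groups, the \emph{demographic parity gap} is
\[
d_T:=\frac{1}{|T\cap C_1|}\sum_{x\in T\cap C_1}h(x)\;-\;\frac{1}{|T\cap C_0|}\sum_{x\in T\cap C_0}h(x)\;\in[-1,1].
\]
The provider's true predictions have gap $\dtrue$ on $C$. The provider flips some of them and commits to the result, whose gaps we denote by $d_T$. The auditor draws a uniformly random set $S\subseteq C$ of a given size, and the provider \emph{passes} if $|d_S|\le\eps$.

Let $n_a:=|S\cap C_a|$. As in the proof of \citet{godinot2026}, \emph{all probabilities are conditional on the counts} $n_0,n_1\ge1$, on which $\gamma$ depends. Thus $S$ is uniform among the sets with these counts, which we call \emph{admissible}. A point of $C_a$ lies in $S$ with probability $n_a/N_a$, so $\E\,d_S=d_C$. We write
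\[
\nu:=n_{\min}=\min(n_0,n_1)\;\le\;N_{\min}=\min(N_0,N_1).
\]

\section{Manipulation Difficulty Analysis}\label{sec:analysis}

\subsection{The Manipulation Bound}

The original proof aims at the target $|d_C|\le\eps-\gamma$ and so presupposes $\gamma\le\eps$. Its authors note in their Section~5 that the target is otherwise out of reach. We include this condition in the statement, since the Appendix gives counterexamples without it.

\begin{theorem}[Oblivious audit manipulation; {\citealp[Theorem~1]{godinot2026}}]\label{thm:main}
Let $\delta\in(0,1)$, let $\gamma$ and $M$ be as in~\eqref{eq:M}, and assume $\gamma\le\eps<|\dtrue|$. For $m=M$, and more generally for every integer $m$ with $M\le m\le\lceil|\dtrue|N_{\min}\rceil$, the provider can flip exactly $m$ predictions in $C$ so that
\[
\Pr(|d_S|\le\eps)\;\ge\;1-\delta .
\]
Moreover, fewer than $M$ flips cannot achieve $|d_C|\le\eps-\gamma$.
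\end{theorem}

\begin{proof}
The last claim holds because a flip moves $d_C$ by at most $1/N_{\min}$.

Renaming the groups, or complementing all predictions, only changes the sign of every gap. We may therefore assume that $N_1=N_{\min}$ and $\dtrue>0$. Then $C_1$ contains at least $\lceil\dtrue N_1\rceil\ge m$ positive predictions. Flip any $m$ of them. The new gap $d_C=\dtrue-m/N_1$ lies in $(-1/N_1,\,\eps-\gamma]$, so
\[
|d_C|\le b:=\eps-\gamma+1/\nu .
\]

Since $\gamma\le\eps<1$, we have $\nu\gamma>\nu\gamma^2=2\ln(4/\delta)>2$, and hence $1/\nu\le b<1$. Apply Theorem~\ref{thm:tail} below with $r=\nu\gamma-1>1$. As $b+r/\nu=\eps$ and $\nu(1-b)\le\nu-1$, it gives
\[
\Pr(|d_S|>\eps)
\;\le\;\exp\left(-\frac{(\nu\gamma-1)(\nu\gamma-2)}{2(\nu-1)}\right)
\;\le\;\exp\left(1-\frac{\nu\gamma^2}{2}\right)
\;=\;\frac{e\,\delta}{4}\;<\;\delta .
\]
The second inequality holds because $(\nu\gamma-1)(\nu\gamma-2)-(\nu-1)(\nu\gamma^2-2)=\nu(1-\gamma)(2-\gamma)>0$.
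\end{proof}

\paragraph{Illustrative Example.}
Take $N_0=N_1=1000$, $n_0=n_1=200$, $\dtrue=0.30$, $\eps=0.25$ and $\delta=0.05$. Then $\gamma\approx0.2093$ and $M=260$. Turning any $260$ positive predictions of $C_1$ into negative ones gives $d_C=0.04$, and the provider then passes with probability at least $0.95$.

\subsection{Concentration from One Swap}

It remains to prove the tail bound used above, which holds for arbitrary predictions on $C$.

\begin{theorem}[Tail of the audited gap]\label{thm:tail}
If $|d_C|\le b<1$, then for every real $r\ge0$,
\begin{equation}\label{eq:tail}
\Pr\left(|d_S|>b+\frac r\nu\right)\;\le\;\exp\left(-\frac{r(r-1)}{2\nu(1-b)}\right).
\end{equation}
\end{theorem}

\begin{proof}
Set $w(x):=h(x)/n_0$ on $C_0$ and $w(x):=(1-h(x))/n_1$ on $C_1$. For every admissible $S$,
\[
1-d_S=\sum_{x\in S}w(x),\qquad 0\le w\le 1/\nu .
\]
Fix $x\in C$ and force it into $S$: if $x$ is absent, swap it for a uniformly chosen point of $S$ from the same group. By symmetry among the other points of each group, the resulting set is uniform among the admissible sets containing $x$. The swap raises the total weight by at most $1/\nu$, so it lowers the gap by at most $1/\nu$. Hence, for $t\ge0$,
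\[
\Pr(d_S>t\mid x\in S)\;\ge\;\Pr(d_S>t+1/\nu).
\]
Multiply by $w(x)\Pr(x\in S)$ and sum over $x\in C$. These multipliers add up to $\E(1-d_S)=1-d_C\ge1-b$, so
\begin{equation}\label{eq:oneside}
(1-b)\Pr(d_S>t+1/\nu)\;\le\;\E\bigl[(1-d_S)\mathbf 1_{\{d_S>t\}}\bigr]\;\le\;(1-t)\Pr(d_S>t).
\end{equation}
Exchanging the groups gives the same inequality for $-d_S$. Adding the two yields
\begin{equation}\label{eq:step}
\Pr(|d_S|>t+1/\nu)\;\le\;\frac{1-t}{1-b}\,\Pr(|d_S|>t).
\end{equation}
At $t=b+r/\nu$, the factor in~\eqref{eq:step} is $1-\frac{r}{\nu(1-b)}\le\exp\bigl(-\frac{r}{\nu(1-b)}\bigr)$. Thus~\eqref{eq:tail} for $r$ implies~\eqref{eq:tail} for $r+1$. For $0\le r\le1$, the right side of~\eqref{eq:tail} is at least $1$, which starts the induction.
\end{proof}

\section{Limitations, Discussion and Conclusion}\label{sec:conclusion}

\subsection{Applicability of the Argument}

\paragraph{Passing Condition.}
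Theorem~2 of \citet{godinot2026} says that any predictions with $|d_C|\le\eps-\gamma$ pass with probability at least $1-\delta$. This is trivial for $\eps\ge1$. For $\eps<1$, it follows from the last paragraph of the proof of Theorem~\ref{thm:main}, which uses only $\gamma\le\eps<1$ and $|d_C|\le\eps-\gamma+1/\nu$.

\paragraph{Audited Metric.}
The equal opportunity gap is the parity gap restricted to the points whose ground-truth label is positive. Given its two group counts, the restriction of $S$ to these points is again uniform. Both of our theorems therefore apply to this metric, with the group sizes counted among those points.

\subsection{Discussion}

Written out in full, the original proof compares sampling with and without replacement, bounds an exponential moment by Hoeffding's lemma, optimizes Markov's inequality, and combines four one-sided events after splitting $\gamma$ between the groups. The recursion~\eqref{eq:step} replaces all of these steps. The complete proof of Theorem~\ref{thm:tail} is about as long as the deduction that the original makes \emph{after} quoting Hoeffding's results.

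Keeping the groups together is what allows so crude a recursion to succeed. For a sum of weights in $[0,1/\nu]$ with mean $\mu$, it gives a deviation $s$ below the mean an exponent of about $\nu s^2/(2\mu)$. For a single group with rate $\mu=1/2$ and $s=\gamma/2$, this is $\nu\gamma^2/4$, half of what is needed. For $1\pm d_S$, with $\mu\approx1$ and $s=\gamma$, it is the required $\nu\gamma^2/2=\ln(4/\delta)$.

Since no union bound is taken, the factor $4$ is free to pay for rounding. The original proof shows that reaching $|d_C|\le\eps-\gamma$ takes at least $M$ flips, but not that $M$ flips reach it, and they need not. For instance, if $\eps=\gamma$ and $N_0,N_1$ are coprime, only constant predictions meet that target. The term $1/\nu$ in our choice of $b$ covers such cases.

\paragraph{Limitations.}
Theorem~\ref{thm:main} is a sufficiency statement, as is the original. The count $M$ is necessary for the target $|d_C|\le\eps-\gamma$, but not for passing: when $S=C$, already $\lceil(|\dtrue|-\eps)N_{\min}\rceil<M$ flips pass with certainty. Also, Theorem~\ref{thm:tail} does not improve as the sampled fraction of $C$ grows, so it does not give the complementary finite-population refinement in Appendix~D of \citet{godinot2026}.

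\subsection{Conclusion}

The manipulation bound for oblivious audits follows from one property of the sampling rule: a given point can be forced into the audit set while lowering the gap by at most $1/n_{\min}$. It would be useful to know which other sampling rules available to an auditor have this property.

\begin{thebibliography}{99}

\bibitem[Arratia and Baxendale(2015)]{arratia2015}
Arratia, R.; and Baxendale, P. 2015. Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. \emph{Probability Theory and Related Fields} 162. arXiv:1306.0157.

\bibitem[Arratia et~al.(2019)]{arratia2019}
Arratia, R.; Goldstein, L.; and Kochman, F. 2019. Size bias for one and all. \emph{Probability Surveys} 16: 1--61.

\bibitem[Bartroff et~al.(2018)]{bartroff2018}
Bartroff, J.; Goldstein, L.; and I\c{s}lak, \"U. 2018. Bounded size biased couplings, log concave distributions and concentration of measure for occupancy models. \emph{Bernoulli} 24. arXiv:1402.6769.

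\bibitem[Chv\'atal(1979)]{chvatal1979}
Chv\'atal, V. 1979. The tail of the hypergeometric distribution. \emph{Discrete Mathematics} 25(3): 285--287.

\bibitem[Fukuchi et~al.(2020)]{fukuchi2020}
Fukuchi, K.; Hara, S.; and Maehara, T. 2020. Faking fairness via stealthily biased sampling. In \emph{AAAI Conference on Artificial Intelligence}.

\bibitem[Garcia Bourr\'ee et~al.(2025)]{bourree2025}
Garcia Bourr\'ee, J.; et al. 2025. Robust ML auditing using prior knowledge. arXiv:2505.04796.

\bibitem[Ghosh and Goldstein(2011)]{ghosh2011}
Ghosh, S.; and Goldstein, L. 2011. Concentration of measures via size biased couplings. \emph{Probability Theory and Related Fields} 149. arXiv:0906.3886.

\bibitem[Godinot et~al.(2026)]{godinot2026}
Godinot, A.; Azogagh, S.; Ferry, J.; and Gambs, S. 2026. Manipulation-proof oblivious audits against deceptive model providers. arXiv:2608.04365.

\bibitem[Goldstein and Rinott(1996)]{goldstein1996}
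Goldstein, L.; and Rinott, Y. 1996. Multivariate normal approximations by Stein's method and size bias couplings. \emph{Journal of Applied Probability} 33: 1--17.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58: 13--30.

\bibitem[Midzuno(1951)]{midzuno1951}
Midzuno, H. 1951. On the sampling system with probability proportionate to sum of sizes. \emph{Annals of the Institute of Statistical Mathematics} 3: 99--107.

\bibitem[Mulzer(2018)]{mulzer2018}
Mulzer, W. 2018. Five proofs of Chernoff's bound with applications. arXiv:1801.03365.

\bibitem[Serfling(1974)]{serfling1974}
Serfling, R.~J. 1974. Probability inequalities for the sum in sampling without replacement. \emph{The Annals of Statistics} 2(1): 39--48.

\bibitem[Verma et~al.(2026)]{verma2026}
Verma, R.; Manisha, P.; and Gujar, S. 2026. Fairness auditing: lower bounds on company manipulation. arXiv:2608.00568.

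\end{thebibliography}

\appendix
\section{The Condition $\gamma\le\eps$ Cannot Be Dropped}

This appendix concerns only the statement of Theorem~\ref{thm:main} and is not used in its proof.

\paragraph{A budget of $M$ flips can fail.}
Let $N_0=N_1=1000$, with $500$ positive predictions in $C_0$ and $510$ in $C_1$. Take $(n_0,n_1)=(100,101)$, $\eps=0$ and $\delta=1/2$, so that $M=214$. Since $100$ and $101$ are coprime, $d_S=0$ forces all $100$ audited predictions in $C_0$ to be equal. After at most $214$ flips, each value occurs at most $714$ times in $C_0$. The provider therefore passes with probability at most $2\cdot0.714^{100}<1-\delta$.

\paragraph{Allowing more flips does not repair the statement.}
The original wording is ``at least'' $M$ flips. With no upper limit, this is trivially achievable whenever $M\le|C|/2$: both constant labelings always pass, and one of them takes at least $|C|/2$ flips. Even this reading is false in general when $\gamma>\eps$. For $N_0=N_1=2$, $n_0=n_1=1$ and $\delta=1/2$, we have $\gamma>2$, so $M$ exceeds the number of predictions in $C$.

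\paragraph{What remains true.}
If $\gamma>\eps$, the provider can still make $\lceil|\dtrue|N_{\min}\rceil\le M$ flips as in the proof of Theorem~\ref{thm:main}, which gives $|d_C|\le1/\nu$. Then $|d_S|\le\gamma$ with probability at least $1-\delta$. This is trivial for $\gamma\ge1$, and otherwise it is the last paragraph of that proof with $\gamma$ in place of $\eps$. Thus, for every $0\le\eps<|\dtrue|$, at most $M$ flips ensure $|d_S|\le\max(\eps,\gamma)$ with probability at least $1-\delta$.

\end{document}
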